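# Risk premia and private risk sets in hydro-thermal electricity systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hydro-thermal market with complete risk trading, competitive prices come from a social planning problem whose risk set is the intersection of the agents' risk sets. These sets are private, so a regulator would like to bound the current price from partial knowledge of them. We study this question for systems with constant-efficiency turbines, differentiable convex costs, and stagewise independent outcomes that can be ranked from dry to wet. With one reservoir, or with two stages, the price computed from a mixture of expectation and average value at risk bounds the price for every smaller risk set. This fails with two reservoirs and three stages, where the risk premium can be any Lipschitz function of the mixing weight that vanishes at zero. With two reservoirs, a fixed cost curve and a long enough horizon, the price can uniformly approximate any continuous $[0,1]$-valued function of the risk set, over risk sets that contain the nominal distribution and keep probabilities above a positive floor. Finally, with two reservoirs it is NP-hard to decide whether some risk set within given bounds produces a high price.

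## 1 Introduction

Prices in electricity markets with stored hydro power are often higher than those computed by a risk-neutral planning model. The difference might come from market power. It might also be a risk premium, charged by competitive generators who keep water against a drought. To separate these explanations, a regulator needs to know how high a competitive price can be.

Philpott, Ferris and Wets [13], building on [8] and [15], supply a benchmark for this purpose. When price-taking agents with coherent risk measures trade in a complete market for risk, an optimal social plan is a competitive equilibrium, provided that the planner's risk set is the intersection of the agents' risk sets. The converse is proved in [6]. As [13] observes, this asks the planner to know something that the agents keep private.

An obvious remedy is to compute the benchmark at several levels of risk aversion, as is done for New Zealand in [14]. One would like to add that a run with a generous level bounds the price in any less risk-averse market. A single agent whose risk aversion could be bounded would then be enough to make the theorem of [13] usable. In this paper we ask how far the theorem can be strengthened in this direction.

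Risk-adjusted cost certainly increases with the risk set. Prices, however, are slopes of cost functions, and the authors of [1] point out that these need not be ordered. Increases in thermal generation with risk aversion are reported numerically in [10], and the response of water values to biased inflow forecasts is studied in [3]. In inventory theory it is known that negatively dependent demands can reverse the usual effect of risk aversion [4].

We take a setting that should favour a bound. The risk market is complete and the price is unique, so the multiple equilibria of [7] play no part. Turbines have constant efficiency, outcomes are independent between stages, and at each stage they can be ranked from dry to wet for the whole system. We show that a benchmark based on average value at risk does bound the current price if there is one reservoir or there are two stages (Theorem 5). The examples in [13] have one reservoir and two stages. With two reservoirs and three stages, the risk premium can be any Lipschitz function of the level of risk aversion that starts at zero (Theorem 6).

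Our main result, Theorem 12, shows that with a long horizon continuity is the only restriction that survives. For every continuous function from risk sets to $[0,1]$ there is a two-reservoir system whose competitive price is uniformly close to that function. Here the risk sets contain the nominal distribution and have a common positive lower bound on probabilities. The cost curve is fixed, and only one reservoir has random inflows. The result is in the tradition of the Sonnenschein–Mantel–Debreu theorem on excess demand [5] and the theorem of Boldrin and Montrucchio on optimal growth [2]. Those theorems design preferences to fit a target. Here the preferences vary, and one physical system must fit all of them at once. We know of no earlier result of this kind for risk sets.

Section 2 defines the benchmark price and proves the bound. Section 3 treats three-stage problems, beginning with an example in closed form. Section 4 proves the main theorem, and section 5 uses the same construction to show that searching for a risk set that explains a price is NP-hard. Section 6 discusses the consequences.

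## 2 Multistage benchmark prices

We use a special case of the model in [13]. There are stages $t=1,\dots,T$. At each stage after the first, one of $M$ equally likely outcomes $m$ occurs, independently of the past. Reservoir $a$ has storage capacity $X_a$, inflow $\omega_{at}(m)\ge0$ and production function $g_a(u)=\min\{u,U_a\}$. Releases above the turbine capacity $U_a$ are spilled.

The *net demand* $d_t(m)$ is a fixed load less the output of run-of-river plant. Meeting a residual demand $y$ by thermal generation and demand reduction costs $C(y)$, where $C$ is convex, nondecreasing and differentiable on $\mathbb R$. Every system in this paper satisfies the following condition.

**Assumption 1** *At each stage the outcomes can be ranked from driest to wettest, so that every inflow is nondecreasing and the net demand is nonincreasing along the ranking.*

A *risk set* $\mathcal D$ is a nonempty closed convex set of distributions on the outcomes. It defines the coherent risk measure $\rho_{\mathcal D}(Z)=\max_{\mu\in\mathcal D}\mathbb E_\mu[Z]$. Let $z$, $h$ and $x$ be the vectors of available water, hydro generation and closing storage. A planner who uses $\mathcal D$ at every node solves the recursion with $W_T=0$ and

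$$
\text{SP:}\qquad
\begin{aligned}
V_t(z,d)&=\min\Big\{C\Big(d-\sum_a h_a\Big)+W_t(x):\ 0\le h\le U,\ 0\le x\le X,\ h+x\le z\Big\},\\
W_{t-1}(x)&=\rho_{\mathcal D}\big(V_t(x+\omega_t,d_t)\big).
\end{aligned}
$$

The first-stage values of $z$ and $d$ are given. By induction, $V_t$ and $W_t$ are convex and nonincreasing in water, and $V_t$ is nondecreasing in $d$.

**Definition 2** *The benchmark price is $\pi(\mathcal D)=C'(y)$, where $y$ is the first-stage residual demand in an optimal solution of SP.*

This price has a market interpretation. Suppose that the agents have polyhedral risk sets with intersection $\mathcal D$, and that an Arrow-Debreu security is traded for each outcome at each node. By [13, Theorem 11], an optimal plan and its shadow prices form a competitive equilibrium. By [6], every such equilibrium gives an optimal plan if the agents' risk sets contain only strictly positive distributions. Thus $\pi(\mathcal D)$ is the current competitive price. Our proofs concern SP, and use these two results only for this interpretation.

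We measure the distance between risk sets by $\max_{w\in[0,1]^M}|\rho_{\mathcal D}(w)-\rho_{\mathcal D'}(w)|$, which is equivalent to the Hausdorff distance.

**Lemma 3** *The price $\pi(\mathcal D)$ does not depend on the choice of optimal solution, and is continuous in $\mathcal D$.*

**Proof.** On the segment joining two optimal first-stage solutions, the two convex terms of the objective have a constant sum, so each is affine. Hence $C'$ is the same at both ends. By induction $W_1(x)$ is jointly continuous in $x$ and $\mathcal D$, so limits of optimal solutions are optimal for the limiting risk set. Since $C'$ is continuous, so is $\pi$. ■

**Example 1** The examples in [13] use the risk measure $(1-\lambda)\mathbb E[Z]+\lambda\,\mathrm{AVaR}_{0.9}[Z]$, where $\mathrm{AVaR}_{0.9}$ averages the worst tenth of outcomes and $\lambda\in[0,1]$. Its risk set is

$$
\mathcal D_\lambda=\Big\{\mu:\ \sum_m\mu(m)=1,\ \ \frac{1-\lambda}{M}\le\mu(m)\le\frac{1+9\lambda}{M}\Big\}.
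$$

The set $\mathcal D_0$ contains only the uniform distribution. We call $\pi(\mathcal D)-\pi(\mathcal D_0)$ the *risk premium*.

For the rest of this section, label the outcomes at each stage from driest to wettest. We call $\tilde\mu$ *drier* than $\mu$ if $\mathbb E_{\tilde\mu}[Z]\ge\mathbb E_\mu[Z]$ for every $Z$ that is nonincreasing in $m$. The next lemma allows the risk sets to depend on the stage. Its one-reservoir case is an induction on marginal values of the kind familiar from the theory of saving [17].

**Lemma 4** *Suppose that there is one reservoir or that $T=2$. If at every stage each member of $\tilde{\mathcal D}_t$ is drier than each member of $\mathcal D_t$, then the corresponding prices satisfy $\tilde\pi\ge\pi$.*

**Proof.** Suppose first that there is one reservoir. Then

$$
V_t(z,d)=\min\{C(d-g(u))+W_t(\min\{x,X\}):\ u+x=z,\ u,x\ge0\}.
$$

Call minus the right derivative of a convex nonincreasing function its marginal value. For $s\ge0$, the length of the interval on which the marginal value of $V_t(\cdot,d)$ exceeds $s$ is the sum of the corresponding lengths for the two terms. So this marginal value is nonincreasing in $z$, nondecreasing in $d$, and nondecreasing in the marginal value of $W_t$.

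Assume that the marginal value of $\tilde W_t$ is everywhere at least that of $W_t$, as it is for $t=T$. For $x<x'$ let

$$
\Delta(m)=V_t(x+\omega_t(m),d_t(m))-V_t(x'+\omega_t(m),d_t(m)),
$$

and define $\tilde\Delta$ likewise. Then $\Delta$ is nonincreasing in $m$ and $\Delta\le\tilde\Delta$, so

$$
W_{t-1}(x)-W_{t-1}(x')\le\max_{\mu\in\mathcal D_t}\mathbb E_\mu[\Delta]\le\min_{\mu\in\tilde{\mathcal D}_t}\mathbb E_\mu[\tilde\Delta]\le\tilde W_{t-1}(x)-\tilde W_{t-1}(x').
$$

By induction $\tilde W_1-W_1$ is nonincreasing. If optimal first-stage choices satisfy $\tilde x<x$, it follows that $x$ is also optimal in the second problem. We may therefore take $\tilde x\ge x$, which gives $\tilde\pi\ge\pi$.

Now suppose that $T=2$. By the minimax theorem, optimal solutions $(h,x)$ and $(\tilde h,\tilde x)$ also minimize expected cost under some $\mu\in\mathcal D_2$ and $\tilde\mu\in\tilde{\mathcal D}_2$ respectively. We may assume that both store as much unused water as possible. The second-stage price

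$$
P(m)=C'\Big(d_2(m)-\sum_a\min\{x_a+\omega_{a2}(m),U_a\}\Big)
$$

is nonnegative and nonincreasing in $m$. Define $\tilde P$ likewise.

Suppose that $\tilde\pi<\pi$. Then $\pi>0$ and $\sum_a\tilde h_a>\sum_a h_a$. Let $A=\{a:\tilde h_a>h_a\}$. A reservoir in $A$ does not spill at the first stage of the first solution, since generating with that water would lower the cost. Hence $x_a-\tilde x_a=\tilde h_a-h_a$ for $a\in A$, while $0\le\tilde x_a-x_a\le h_a-\tilde h_a$ for $a\notin A$.

The sets $\{m:x_a+\omega_{a2}(m)\le U_a\}$ are initial segments. Let $S$ be the smallest of them over $a\in A$, attained by reservoir $b$. In an outcome $m\in S$, the reservoirs in $A$ lose more output in the second solution than the others can gain, so $\tilde P(m)\ge P(m)$. It is feasible to move a little water of reservoir $b$ from storage to generation in the first solution, and in the opposite direction in the second. Optimality then gives the outer inequalities in

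$$
\pi\le\sum_{m\in S}\mu(m)P(m)\le\sum_{m\in S}\tilde\mu(m)P(m)\le\sum_{m\in S}\tilde\mu(m)\tilde P(m)\le\tilde\pi,
$$

a contradiction. ■

**Theorem 5** *Suppose that there is one reservoir or that $T=2$. If $\mathcal D\subseteq\mathcal D_\lambda$ then $\pi(\mathcal D)\le\pi(\mathcal D_\lambda)$. If $\mathcal D$ is invariant under permutations of the outcomes then $\pi(\mathcal D)\ge\pi(\mathcal D_0)$.*

**Proof.** By Assumption 1, SP applies the risk measure only to vectors that are nonincreasing in $m$. On these vectors the maximum over $\mathcal D_\lambda$ is attained by the distribution $\mu^\lambda$ that puts as much weight as possible on the driest outcomes. So $\mathcal D_\lambda$ can be replaced by $\{\mu^\lambda\}$, and $\mu^\lambda$ is drier than every member of $\mathcal D_\lambda$. Similarly, a permutation-invariant set can be replaced by its nonincreasing members, each of which is drier than the uniform distribution. Lemma 4 gives both claims. ■

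Observe that the upper bound needs only one agent's risk set to lie in $\mathcal D_\lambda$. The replacement of $\mathcal D_\lambda$ by $\{\mu^\lambda\}$ is the change of measure studied by Liu and Shapiro [12]. Under Assumption 1 it is valid for any number of reservoirs and stages, and we use it again in the next section.

## 3 Three-stage hydro-thermal problems

The smallest systems not covered by Theorem 5 have two reservoirs and three stages. To verify solutions we use the Karush-Kuhn-Tucker conditions for the risk-neutral problem with probabilities $\mu^\lambda$. A feasible plan is optimal if there are water values $v_a\ge0$ at each node such that:

1. $h_a$ maximizes $(C'(y)-v_a)h_a$ over $[0,U_a]$;
2. $x_a$ maximizes $(v_a^+-v_a)x_a$ over $[0,X_a]$, where $v_a^+$ is the expected water value at the next stage, or zero at the last stage;
3. $v_a=0$ if reservoir $a$ spills.

**A negative risk premium** Take one thermal plant with cost $u^2/2$, and another with capacity 20 and marginal cost 1. Then $C'(y)$ equals $\max\{y,0\}$ for $y\le1$, equals 1 on $[1,21]$, and equals $y-20$ for $y\ge21$. Let $X_1=U_1=1$, $X_2=U_2=20$ and $M=20$. The distribution $\mu^\lambda$ gives each of the two driest outcomes the weight $q=(1+9\lambda)/20$.

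Table 1 shows the data and a solution. The first-stage inflow is the initial stock of water. The reservoirs enter the third stage holding $1-q$ and $b=20+q-1/q$, where $0<b<20$.

| stage | $m$ | net demand | inflows | generation | price | water values |
|---|---|---|---|---|---|---|
| 1 | | 1 | $(1,0)$ | $(q,0)$ | $1-q$ | $(1-q,\ 1)$ |
| 2 | all | 22 | $(1,20)$ | $(1,\ 20-b)$ | 1 | $(1-q,\ 1)$ |
| 3 | 1 | 40 | $(0,0)$ | $(1-q,\ b)$ | $1/q-1$ | $(1/q-1,\ 1/q-1)$ |
| 3 | 2 | 22 | $(1,0)$ | $(1,b)$ | 1 | $(0,1)$ |
| 3 | $3,\dots,20$ | 0 | $(1,0)$ | $(0,0)$ | 0 | $(0,0)$ |

Table 1: A system whose current price falls with risk aversion.

The expected third-stage water values are $1-q$ and $1$, and the three conditions hold. Hence

$$
\pi(\mathcal D_\lambda)=0.95-0.45\lambda .
$$

As risk aversion grows, reservoir 2 stores more against both dry outcomes. This lowers the price in outcome 1, the only one in which reservoir 1 can use stored water. Reservoir 1 therefore sells more today.

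**Arbitrary risk premia** The same mechanism produces a prescribed curve if we choose the top of the supply curve to suit it.

**Theorem 6** *Let $f:[0,1]\to(0,\infty)$ be Lipschitz, with $f(\lambda)/(1+9\lambda)$ nonincreasing. There is a system with two reservoirs and three stages in which $\pi(\mathcal D_\lambda)=f(\lambda)$ for all $\lambda$. In particular, every Lipschitz function $r$ on $[0,1]$ with $r(0)=0$ is the risk premium $\pi(\mathcal D_\lambda)-\pi(\mathcal D_0)$ of such a system.*

**Proof.** Let $\ell$ be a Lipschitz constant for $f$, and write $Q=1+9\lambda$. Choose $K>\max f+20\ell$. Then choose a multiple $M\ge20$ of 10 with $M\min f\ge10K$, and put $\beta=1/10-1/M$. Define

$$
b(\lambda)=\frac{f+\beta QK}{1+\beta Q}\in[f,K].
$$

Since $\beta\ge1/20$ and $\beta Q\le1$, we have almost everywhere

$$
(b+f)'=f'+\frac{f'}{1+\beta Q}+\frac{9\beta(K-f)}{(1+\beta Q)^2}\ge-2\ell+\frac{9}{80}(K-\max f)>0 .
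$$

So $y(\lambda)=4K-b-f$ is continuous, strictly decreasing and at least $2K$. Set $C'(y)=\max\{y,0\}$ for $y\le K$, and

$$
C'(y(\lambda))=Mf/Q,\qquad\lambda\in[0,1].
$$

Interpolate linearly between $K$ and $y(1)$, and keep $C'$ constant beyond $y(0)$. Because $Mf/Q$ is nonincreasing in $\lambda$ and at least $K$, the function $C'$ is continuous and nondecreasing.

Let all storage and turbine capacities equal $K$, and take the net demands and inflows in Table 2. None of these depends on $\lambda$.

| stage | $m$ | net demand | inflows | generation | price | water values |
|---|---|---|---|---|---|---|
| 1 | | $K$ | $(K,0)$ | $(K-f,\ 0)$ | $f$ | $(f,b)$ |
| 2 | all | $2K$ | $(K,K)$ | $(K,\ K-b)$ | $b$ | $(f,b)$ |
| 3 | 1 | $4K$ | $(0,0)$ | $(f,b)$ | $Mf/Q$ | $(Mf/Q,\ Mf/Q)$ |
| 3 | $2,\dots,M/10$ | $2K$ | $(K,0)$ | $(K,b)$ | $K-b$ | $(0,\ K-b)$ |
| 3 | the rest | 0 | $(K,0)$ | $(0,0)$ | 0 | $(0,0)$ |

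Table 2: Data and solution for Theorem 6.

The reservoirs enter the third stage holding $f$ and $b$. Each of the driest $M/10$ outcomes has weight $Q/M$, so the expected third-stage water values are $f$ and $f+\beta Q(K-b)=b$. The other optimality conditions follow from $0<f\le b\le K$. Thus $\pi(\mathcal D_\lambda)=f(\lambda)$.

Finally, if $r$ has Lipschitz constant $\ell>0$, take $f=r+3\ell\ge2\ell$. Then $f'Q-9f\le10\ell-18\ell<0$, so $f/Q$ is decreasing. ■

## 4 Prices with private risk sets

Theorem 6 fits the cost curve to its target, treats a one-parameter family of risk sets, and limits how fast the price can rise relative to its level. We now remove these restrictions, at the expense of a longer horizon and a small error.

From here on we use the following *standard plant*. A thermal generator has cost $u^2/2$, and a load of 23 has a value of lost load of 20, so

$$
C'(y)=\min\{\max\{y,0\},20\}.
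$$

Reservoir 1 has $X_1=U_1=1$. Reservoir 2 has $U_2=2$ and a storage capacity $X$, which is a large even integer. Only the inflows to reservoir 2 will be random, so Assumption 1 holds. By induction in SP, a unit of water never saves more than 20.

We say that a convex function $\varphi$ has *water values in* $[\underline v,\overline v]$ if

$$
\underline v\,(x'-x)\le\varphi(x)-\varphi(x')\le\overline v\,(x'-x)\qquad\text{whenever }x\le x'.
$$

**Lemma 7** *If $\varphi_1$ and $\varphi_2$ have water values in $[\underline v_1,\overline v_1]$ and $[\underline v_2,\overline v_2]$ on $[0,B]$, then $x\mapsto\min_{0\le s\le x}\{\varphi_1(s)+\varphi_2(x-s)\}$ has water values in $[\max\{\underline v_1,\underline v_2\},\max\{\overline v_1,\overline v_2\}]$ on $[0,B]$.*

**Proof.** Start from an optimal division of the water. Additional water can be given entirely to either term, which proves the lower bound. Water can be withdrawn from the terms that hold it at a unit cost of at most $\max\{\overline v_1,\overline v_2\}$, which proves the upper bound. ■

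The first stage has net demand 1, with reservoir 1 full and reservoir 2 empty. If $W(x)$ is the future cost of keeping $x$ in reservoir 1, the planner minimizes $x^2/2+W(x)$ over $[0,1]$, and the price equals the minimizer. Hence

$$
W\text{ has water values in }[\underline v,\overline v]\subseteq[0,1]\quad\Longrightarrow\quad\pi(\mathcal D)\in[\underline v,\overline v].\tag{1}
$$

It therefore suffices to control the water values of reservoir 1. We first make the water value of reservoir 2 respond sharply to the risk set. We then use reservoir 2 to raise or to lower the water value of reservoir 1.

Fix $\varepsilon\in(0,1/2]$ and $\delta\in(0,1]$, and put $L=\lceil1/\varepsilon\rceil$ and $R=L+\lceil2/\delta\rceil$. A scalar added to a vector is added to each component.

**Definition 8** *A test is given by vectors $\xi_1,\dots,\xi_I\in[-1,1]^M$. A risk set passes the test if $\rho_{\mathcal D}(\xi_i)\ge\delta$ for every $i$. It fails the test if $\rho_{\mathcal D}(\xi_i)\le-\delta$ for some $i$.*

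A risk set may do neither. For a given test, let $B_1=R$ and

$$
N_i=\big\lceil2B_i/\delta+4\delta^{-2}\ln(20/\varepsilon)\big\rceil,\qquad B_{i+1}=B_i+N_i.\tag{2}
$$

We take $X\ge B_{I+1}$ for every test in use. Table 3 lists the stages that carry out a test. It also defines two kinds of *season*. Each season consists of the stages shown for it, followed by a test.

| part | number of stages | net demand | inflow to 1 | inflow to 2 |
|---|---|---|---|---|
| Test: filling | 1 | 23 | 1 | $2+X-R$ |
| Test: block $i=1,\dots,I$ | $N_i$ | 23 | 1 | $2-\xi_i(m)$ |
| Test: draining | $X/2$ | 23 | 1 | 0 |
| Selling season with price $f\in[0,1]$ | 1 | $f$ | 0 | $L$ |
| | $L-1$ | $f$ | 0 | 0 |
| Hoarding season | 1 | 6 | 1 | 2 |
| | 1 | 2 | 1 | $X$ if $m=M$, otherwise 0 |
| | $X/2$ | 4 | 1 | 0 |

Table 3: Tests and seasons, with the stages of each in time order.

In the next three lemmas, $W(x)$ is the future cost at the end of a season, when reservoir 1 holds $x$ and reservoir 2 is empty. We write $\hat W(x)$ for the corresponding cost at the start of the season.

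**Lemma 9** *The future cost at the start of a test is $W(x_1)+G(x_2)$, where $G$ is convex and nonincreasing. If $\mathcal D$ passes the test, the water values of $G$ on $[0,L]$ are at least 10. If $\mathcal D$ fails it, the water values of $G$ on $[0,X]$ are at most $\varepsilon$.*

**Proof.** Residual demand is at least 20 throughout the test, so each unit of generation saves 20. No later use of water saves more. It is therefore optimal to generate as much as possible and store whatever fits. The storage in reservoir 1 then stays constant.

Let $r$ be the unused capacity of reservoir 2. After filling, $r=(R-x_2)_+$. Each stage of block $i$ replaces $r$ by $(r+\xi_i(m))_+$, and reservoir 2 can always generate 2 units because $X\ge B_{I+1}$. The draining stages sell the remaining $X-r$ units and leave the reservoir empty. Thus the cost separates as claimed, with

$$
G(x_2)=\text{constant}+20\,\Phi\big((R-x_2)_+\big).
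$$

Here $\Phi(r)$ is the nested risk measure of the unused capacity after block $I$, starting from $r\in[0,R]$. It is convex and nondecreasing. We estimate it by exponential bounds of the kind used for queues [11], writing $\rho=\rho_{\mathcal D}$ and using $e^s\le1+s+s^2$ for $|s|\le1$.

Suppose that $\mathcal D$ passes, and let $\Gamma=\sum_iN_i\rho(\xi_i)$. Dropping the positive parts gives $\Phi(r)\ge r+\Gamma$. The function $\psi(r)=r+e^{-\delta r}/\delta$ is minimized at zero, so for $r\ge0$

$$
\psi\big((r+\xi_i)_+\big)\le\psi(r+\xi_i)\le\psi(r)+(1-e^{-\delta r})\xi_i+e^{-\delta r}\delta .
$$

Since $\delta\le\rho(\xi_i)$, applying $\rho$ gives at most $\psi(r)+\rho(\xi_i)$. Backward induction, starting from $r\le\psi(r)$, yields $\Phi(0)\le\psi(0)+\Gamma=1/\delta+\Gamma$. Hence $\Phi(2/\delta)-\Phi(0)\ge1/\delta$, and by convexity $\Phi$ has slope at least $1/2$ beyond $2/\delta$. As $R-L\ge2/\delta$, the water values of $G$ on $[0,L]$ are at least 10.

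Suppose instead that $\rho(\xi_i)\le-\delta$. Let $S$ be the sum of the values of $\xi_i$ drawn in block $i$, and compare the trajectories starting at $r<r'$. They enter the block at levels no greater than $B_i$. If $S\le-B_i$, the upper one reaches zero during the block, after which the two coincide. In every case they differ by at most $r'-r$. Their final difference is therefore at most $(r'-r)e^{\delta(S+B_i)/2}$. Also $\rho(e^{\delta\xi_i/2})\le1-\delta^2/4$. The nested risk measure is monotone, subadditive and positively homogeneous, so (2) gives

$$
\Phi(r')-\Phi(r)\le(r'-r)\,e^{\delta B_i/2-\delta^2N_i/4}\le(r'-r)\,\varepsilon/20 .\qquad■
$$

A selling season offers reservoir 1 the price $f$, unless reservoir 2 has cheap water with which to undercut it.

**Lemma 10** *Suppose that $W$ has water values in $[\underline v,\overline v]\subseteq[0,1]$. For a selling season with price $f$, the function $\hat W$ has water values in $[\underline v,\max\{\overline v,f\}]$. If $\mathcal D$ passes the test, they are at least $f-\varepsilon$. If $\mathcal D$ fails it, they are at most $\max\{\overline v,\varepsilon\}$.*

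**Proof.** Let the reservoirs generate totals $s$ and $b$ over the first $L$ stages. Spreading these totals evenly is feasible, and is optimal by convexity. Hence $\hat W(x)=\min_{0\le s\le x}\{H(s)+W(x-s)\}$, where

$$
H(s)=\min_{0\le b\le L}\big\{L\,C\big(f-(s+b)/L\big)+G(L-b)\big\},\qquad s\in[0,1].
$$

The water values of $H$ lie in $[0,f]$. If $\mathcal D$ passes, then $b=0$ is optimal by Lemma 9, so they are at least $f-1/L\ge f-\varepsilon$.

If $\mathcal D$ fails, take $s<s'$ and an optimal $b'$ for $s'$, and use $b=\min\{b'+s'-s,L\}$ for $s$. The first term is unchanged or zero, and the second rises by at most $\varepsilon(s'-s)$. So the water values of $H$ are at most $\varepsilon$. Lemma 7 now gives all three claims. ■

A hoarding season works in the opposite direction. When reservoir 2 values water highly it carries a reserve, and a flood then forces it to dump that reserve. The price drops to zero, and reservoir 1 can refill at no cost.

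**Lemma 11** *Suppose that $M\ge2$, that $\mathcal D\supseteq\mathcal D_0$, and that $W$ has water values in $[0,\overline v]\subseteq[0,1]$. Let $p=\max_{\mu\in\mathcal D}(1-\mu(M))$. For a hoarding season, $\hat W$ has water values in $[0,\overline v]$. If $\mathcal D$ fails the test then $\hat W-W$ is constant. If $\mathcal D$ passes it then $\hat W-pW$ is constant.*

**Proof.** We work backwards from the test. In the stages with net demand 4 the price is at least 1, so it is optimal for reservoir 1 to generate its whole inflow. The future cost at the start of these stages is $W(x_1)+\hat G(x_2)$, where

$$
\hat G(x_2)=\min_{0\le s\le x_2}\big\{\tfrac X2\,C(3-2s/X)+G(x_2-s)\big\}.
$$

By Lemmas 7 and 9, the water values of $\hat G$ are always at least 1. They are at most 3 if $\mathcal D$ fails, and at least 10 on $[0,2]$ if $\mathcal D$ passes.

Now consider the second stage, entered with storage $x\in[0,1]$ and $b\in[0,2]$. Suppose that reservoir 2 has $z\le X$ units available after its inflow. If the reservoirs generate $1-e$ and $h_2$, the current and future cost is at least

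$$
\big(C(1)+e-h_2\big)+\big(W(x)-e\big)+\big(\hat G(z)+h_2\big)=C(1)+W(x)+\hat G(z),\tag{3}
$$

and $e=h_2=0$ attains this bound. This covers the outcomes $m<M$, where $z=b$.

Let $Y(x,b)$ be the optimal cost in outcome $M$. Then

$$
Y(x,0)=C(1)+W(x)+\hat G(X),\qquad Y(x,2)=C(0)+W(1)+\hat G(X).\tag{4}
$$

The first formula is (3) with $z=X$. For the second, reservoir 2 meets all of the net demand and both reservoirs end full, which minimizes each of the three terms. For every $b$, the function $Y(\cdot,b)$ has water values in $[0,\overline v]$, since the same generation remains feasible when $x$ is reduced.

Outcome $M$ is the cheapest, so its risk-adjusted weight is $1-p$. In the first stage of the season the price is at least 3, and reservoir 1 again generates its whole inflow. Therefore

$$
\hat W(x)=\min_{0\le b\le2}\Big\{C(3+b)+p\big(C(1)+W(x)+\hat G(b)\big)+(1-p)Y(x,b)\Big\}.
$$

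For each $b$ the expression has water values in $[0,\overline v]$ as a function of $x$, and so does its minimum.

The slope of $C(3+b)$ lies in $[3,5]$. Suppose that $\mathcal D$ fails. Then $\hat G$ has water values at most 3, and so does $Y(x,\cdot)$, because the second-stage price is at most 2. Hence $b=0$ is optimal. Suppose that $\mathcal D$ passes. Since $p\ge1-1/M\ge1/2$, the term $p\hat G$ has water values at least 5 on $[0,2]$, and $Y(x,\cdot)$ is nonincreasing. Hence $b=2$ is optimal. In both cases (4) gives the result. ■

For $M\ge2$ and $0<\kappa\le1/M$, let $\mathfrak D$ be the family of risk sets that contain the uniform distribution and whose members satisfy $\mu(m)\ge\kappa$ for all $m$. This family is compact. To prove the main theorem we arrange seasons like the entries of a decision list [16], in which the first condition that holds determines the output.

**Theorem 12** *Let $F:\mathfrak D\to[0,1]$ be continuous and let $\eta>0$. There is a system with the standard plant, in which only the inflows to reservoir 2 are random, such that*

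$$
|\pi(\mathcal D)-F(\mathcal D)|\le\eta\qquad\text{for every }\mathcal D\in\mathfrak D .
$$

**Proof.** Let $\varepsilon=\min\{\eta,1\}/2$. The function $F$ is uniformly continuous, and each $\rho_{\mathcal D}$ is 1-Lipschitz in the maximum norm. So a sufficiently fine finite net $w_1,\dots,w_I$ of $[0,1/2]^M$ and some $\tau>0$ have the following property. Writing $s_i(\mathcal D)=\rho_{\mathcal D}(w_i)$,

$$
\|s(\mathcal D)-s(\mathcal D')\|_\infty\le\tau\quad\Longrightarrow\quad|F(\mathcal D)-F(\mathcal D')|\le\varepsilon .\tag{5}
$$

Put $\delta=\min\{\tau/(6I),1/8\}$. Choose $\mathcal D^1,\dots,\mathcal D^J\in\mathfrak D$ so that every $s(\mathcal D)$ is within $\delta$ of some $s^j=s(\mathcal D^j)$ in the maximum norm. Number them so that $\sum_is^j_i$ is nonincreasing in $j$. Let $f_j=F(\mathcal D^j)$, and choose $n$ with $(1-\kappa)^n\le\varepsilon$.

After the first stage, the system has rounds $j=1,\dots,J$ in time order. Round $j$ consists of:

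- one selling season with price $f_j$ and test vectors $w_i-s_i^j+4\delta$, $i=1,\dots,I$; then
- $n$ hoarding seasons with test vectors $w_i-s_i^j+2\delta$, $i=1,\dots,I$.

All these vectors lie in $[-1,1]^M$. The future cost after the last round is zero. By Lemmas 10 and 11, the water values of reservoir 1 lie in $[0,1]$ at the start of every season.

Fix $\mathcal D\in\mathfrak D$, write $s=s(\mathcal D)$, and choose $k$ with $\|s-s^k\|_\infty\le\delta$. We need two observations.

(a) If $\mathcal D$ does not fail the hoarding test of round $j$, then $s_i>s_i^j-3\delta$ for every $i$. It therefore passes the selling test of that round.

(b) Suppose that $j\le k$ and that $\mathcal D$ does not fail the selling test of round $j$. Then each difference $s_i^j-s_i$ is less than $5\delta$. By the numbering, their sum is at least $-I\delta$. So each has absolute value at most $6I\delta$, and (5) gives $|f_j-F(\mathcal D)|\le\varepsilon$.

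Let $E=[F(\mathcal D)-2\varepsilon,F(\mathcal D)+2\varepsilon]$. We show by backward induction that the water values lie in $E$ at the start of each round $j\le k$.

In round $k$ both tests are passed. Since $p\le1-\kappa$, Lemma 11 shows that the water values at the start of the hoarding seasons are at most $\varepsilon$. By Lemma 10, those at the start of the round lie in $[f_k-\varepsilon,\max\{f_k,\varepsilon\}]$, which is contained in $E$ by (b).

Now let $j<k$, and suppose that the water values at the end of round $j$ lie in $[\underline v,\overline v]\subseteq E\cap[0,1]$. If $\mathcal D$ fails the selling test, then by (a) it also fails the hoarding test. The water values at the start of the round then lie in $[\underline v,\max\{\overline v,\varepsilon\}]\subseteq E$.

Otherwise (b) applies, and the water values at the start of the round are at most $\max\{\overline v,f_j\}$. They are at least $\underline v$ if $\mathcal D$ fails the hoarding test, and at least $f_j-\varepsilon$ if it does not, by (a). So they lie in $E$ in this case too.

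This completes the induction, and (1) gives $\pi(\mathcal D)\in E$. ■

Multiplying $C$ by a positive constant multiplies the price by the same constant. Together with Lemma 3, this identifies the possible price functions.

**Corollary 13** *The uniform closure of the set of benchmark price functions of two-reservoir systems on $\mathfrak D$ is the set of all nonnegative continuous functions on $\mathfrak D$.*

For example, take any finite list of trial risk sets in $\mathfrak D$, and one further set $\mathcal D\in\mathfrak D$. There is a system in which every trial gives a price below $0.01$, while $\pi(\mathcal D)>0.99$. This remains true when $\mathcal D$ is nested between two of the trial sets. Similarly, for $\bar\lambda<1$, any nonnegative continuous function of $\lambda\in[0,\bar\lambda]$ can be approximated by $\pi(\mathcal D_\lambda)$. To see this, take $\kappa=(1-\bar\lambda)/M$ and compose the function with $\mathcal D\mapsto1-M\min_{\mu\in\mathcal D}\mu(1)$.

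## 5 Searching for a risk set

A regulator knows the physical system, and so might search for the risk set that gives the highest price. Suppose it is known that $\mathcal D_0\subseteq\mathcal D\subseteq\mathcal D_{0.2}$, the upper set being the one used in [13]. With one reservoir, Theorem 5 reduces the search to a single run of SP. With two it is intractable in general. In the next theorem the data are listed stage by stage, $M$ is part of the input, and $\mathcal D$ need not be permutation invariant.

**Theorem 14** *Fix a rational $\varepsilon\in(0,1/2)$. For systems with the standard plant it is NP-hard to distinguish between the following cases:*

1. *some polyhedral risk set with $\mathcal D_0\subseteq\mathcal D\subseteq\mathcal D_{0.2}$ has $\pi(\mathcal D)\ge1-\varepsilon$;*
2. *every risk set with $\mathcal D_0\subseteq\mathcal D\subseteq\mathcal D_{0.2}$ has $\pi(\mathcal D)\le\varepsilon$.*

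**Proof.** Deciding whether a graph on the vertices $1,\dots,n$ has an independent set of size $k$ is NP-complete [9]. Given such a graph with $1\le k\le n$, put $M=10n$, $\gamma=1.8/M$ and $\delta=\gamma/(8n)$. Let $e_i$ be the indicator vector of outcome $i$, and choose the least $n_0$ with $(1-0.8/M)^{n_0}\le\varepsilon$.

After the first stage, include for each edge $ij$ a run of $n_0$ hoarding seasons with the two test vectors $e_i-1/M-\delta$ and $e_j-1/M-\delta$. End with a selling season with price 1 and the single test vector

$$
\xi=\sum_{i=1}^n(e_i-1/M)-\gamma(k-1/2).
$$

Each test has at most two vectors, and $1/\delta=O(n^2)$. By (2) we can take $X=O(n^6)$, so the system can be written down in polynomial time.

Suppose that $S$ is an independent set of size $k$. Let $\mu$ equal $1/M+\gamma$ on $S$, $1/M$ on the other vertices, and $1/M-k\gamma/(9n)$ on the remaining $9n$ outcomes. Then $\mu\in\mathcal D_{0.2}$. Let $\mathcal D$ be the segment joining $\mu$ to the uniform distribution. Every edge has an end outside $S$, so $\mathcal D$ fails every hoarding test. It passes the selling test because $\rho_{\mathcal D}(\xi)=\gamma/2$. Lemmas 10 and 11 and (1) give $\pi(\mathcal D)\ge1-\varepsilon$.

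Suppose that there is no independent set of size $k$, and let $\mathcal D_0\subseteq\mathcal D\subseteq\mathcal D_{0.2}$. Put

$$
z_i=\big(\rho_{\mathcal D}(e_i)-1/M\big)/\gamma\in[0,1],\qquad S=\{i\le n:z_i\ge1/(4n)\}.
$$

If $S$ contains both ends of an edge, then $\mathcal D$ passes the test for that edge. The water values at the start of its run of seasons are at most $\varepsilon$, and earlier hoarding seasons preserve this bound.

Otherwise $S$ is independent, so $|S|\le k-1$ and $\sum_{i\le n}z_i\le k-3/4$. Subadditivity gives $\rho_{\mathcal D}(\xi)\le-\gamma/4\le-\delta$. Thus $\mathcal D$ fails the selling test, and the water values are at most $\varepsilon$ at the start of every season. In both cases (1) gives $\pi(\mathcal D)\le\varepsilon$. ■

## 6 Conclusions

The welfare theorem of [13] reduces the competitive price to a function of one private object, the intersection of the agents' risk sets. In the setting studied here, a bound of the form $\mathcal D\subseteq\mathcal D_\lambda$ yields the price bound $\pi(\mathcal D_\lambda)$ whenever there is one reservoir or there are two stages. This already fails with two reservoirs and three stages. Over long horizons, the price in a two-reservoir system can be arbitrarily close to any nonnegative continuous function on $\mathfrak D$.

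For market monitoring, this means that a price above all of a regulator's risk-averse benchmarks does not by itself show market power or a missing market. It could be the unique competitive price for a level of risk aversion between two of those that were tried. Aggregating storage into one equivalent reservoir will conceal this possibility, since Theorem 5 then forces the price to be nondecreasing in $\lambda$.

These are worst-case results. The systems in sections 4 and 5 have designed seasonal patterns, and their horizon and storage capacity grow with the accuracy required. We have not shown that the same behaviour arises with stationary inflows, or that it is large in any existing market. It would be useful to find conditions on multi-reservoir data that restore the bound of Theorem 5.
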